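\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Inverse-square attenuation is the threshold for tractable multi-agent reinforcement learning over planar radar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signal attenuation has been proposed as a physical source of the decay properties on which scalable multi-agent reinforcement learning (MARL) relies. In a planar radar network, however, the range equations give only inverse-square decay. This is not summable, so distant radars can jointly outweigh any fixed neighborhood. We show that globally near-optimal power allocation policies can nonetheless be learned in polynomial time, and that inverse-square decay is the boundary. Consider $n$ separated radars in $\mathbb{R}^D$ whose gains at distance $d$ are arbitrary subject to an $O(d^{-D})$ bound. For any fixed $\epsilon>0$, our algorithm uses $O(\log n)$ sampled states and polynomial time to learn a locally executable schedule of policies. The schedule is within $\epsilon$ per radar of the global optimum and meets the signal quality and power constraints of every radar to the same accuracy. No convexity, weak coupling, or regularization is assumed. If the bound on the gains is relaxed by any factor that tends to infinity with $d$, then no polynomial-time algorithm exists under the gap exponential time hypothesis. The algorithm rests on a linear program whose rounding errors at different distance scales cancel as a martingale.
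\end{abstract}

\section{Introduction} \label{sec:intro}

The main obstacle in cooperative multi-agent reinforcement learning (MARL) is that the joint policy space grows exponentially with the number of agents. Work on networked systems \cite{qu2020,qu2022} addresses it by assuming that influence decays quickly with distance and truncating each value function to a neighborhood. The resulting methods, including their constrained \cite{ying2023} and continuous-space \cite{wang2026} versions, find approximate stationary points, which can be far from optimal \cite{zhang2026}. The global guarantees in \cite{zhang2023,zhang2026} concern entropy-regularized objectives and require summable decay.

Suttle, Sharma, and Sadler \cite{suttle2025} proposed path loss as a physical source of such decay. They formulated two constrained power allocation problems for radar networks, both based on the signal-to-interference-plus-noise ratio (SINR). They also bounded the error of local gradient estimates and proposed saddle point algorithms, whose convergence they left open. On a grid of $n$ radars with $\kappa$-hop neighborhoods, their bound on the value function error is of order $n/\kappa^2$. Growth with $n$ reflects the physics, since inverse-square interference has a divergent sum over the plane. The question behind their work therefore remains: \emph{does this much attenuation remove the curse of dimensionality?} Power allocation with unrestricted gains is NP-hard \cite{luo2008}. Geometric algorithms such as \cite{kesselheim2011} take gains to be a fixed function of distance, whereas radar gains also vary with the waveforms and the target.

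In this paper, we answer the question for networks in $\mathbb{R}^D$. Our contributions are as follows: (i) when gains are $O(d^{-D})$ at distance $d$, we solve both problems of \cite{suttle2025} globally, to any fixed additive accuracy per radar, in polynomial time and from $O(\log n)$ sampled states (Theorem~\ref{thm:main}); (ii) under the gap exponential time hypothesis (Gap-ETH), we rule this out for every path loss law that decays asymptotically more slowly than $d^{-D}$, and show that at $d^{-D}$ the degree of the polynomial must grow with the accuracy (Theorem~\ref{thm:hard}); (iii) we extend the algorithm to radars that also control their local motion, beams, or waveforms (Corollary~\ref{cor:mobile}). Free-space attenuation is thus just sufficient in the plane, and is insufficient for a three-dimensional swarm. The learned policies are executed using neighborhood information and a common clock. Training is centralized, and we show that it cannot be confined to neighborhoods.

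The closest techniques come from approximation algorithms. Geometric schemes cut space into cells \cite{hochbaum1985,arora1998}. Schemes for dense problems enumerate the values of a small sample \cite{akk1999} or condition a relaxation on such a sample \cite{brs2011,jkr2019}, and \cite{rwz2021} gives a common framework for sparse and dense problems. A single-scale counterpart of our threshold is known for Max-Cut, which has an approximation scheme at $n^2/\log n$ edges but not at $n^{2-\Omega(1)}$ edges \cite{vk2006}. Our difficulty is that about $\log n$ distance scales matter equally. Cutting discards almost all of them, while sampling each one to accuracy $1/\log n$ takes quasi-polynomial time. We borrow the random dissection of \cite{arora1998}, the sampling idea of \cite{akk1999}, locally consistent distributions as in \cite{sherali1990}, and the long-range contact probabilities of \cite{kleinberg2000}. The new ingredient is a linear certificate that forces the errors of different scales to cancel, so that a constant number of samples per scale suffices.

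\section{Problem Formulation} \label{sec:formulation}

We first give a normalized version of the model of \cite{suttle2025}. We then state its two optimization problems and define what it means to solve them.

\subsection{Radar network model}

Radars $i\in\mc N=\{1,\ldots,n\}$, $n\ge2$, have known stations in $\mathbb R^D$, with pairwise distances $d_{ij}$. A state $s\in\mc S$ describes the target and the radars. Radar $i$ applies a power $a^i\in[0,1]$, pays a cost $c^i(s,a^i)\in[0,1]$, and receives the SINR reward
\begin{equation}
 r^i(s,a)=\frac{h_i(s)\,a^i}{1+\sum_{j\ne i}g_{ij}(s)\,a^j}, \label{eq:sinr}
\end{equation}
where $h_i(s)\in[0,1]$ and $g_{ij}(s)\ge0$. Here power is measured relative to its maximum, interference relative to the noise, and SINR relative to its largest interference-free value. The noise may depend on the state but not on the powers.

In \cite{suttle2025}, $g_{ij}$ is a bounded cross-correlation coefficient times the sum of two path gains. The direct path gain is proportional to the inverse square of the distance between the radars. The gain through the target is proportional to $R_i^{-2}R_j^{-2}$, where $R_i,R_j\ge1$ are the distances to the target. As observed there, one of $R_i,R_j$ is at least half the distance between the radars, so this gain obeys an inverse-square bound too. If the stations are at least one unit apart and each radar stays within $1/4$ of its station, then $g_{ij}(s)=O(d_{ij}^{-2})$.

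\subsection{Constrained multi-agent MDP formulations}

As in \cite{suttle2025}, the state follows an unknown Markov kernel $P$ that does not depend on the powers, and the gains and costs of the current state are observed. The components of the state may be arbitrarily correlated. Radar $i$ has a $\kappa$-hop neighborhood $\mc N_\kappa(i)\ni i$ in a fixed communication graph. It draws its power, independently of the other radars, from a policy $\pi^i_{\theta^i}(\cdot\,|\,s^{\mc N_\kappa(i)})$ with $\theta^i\in\Theta^i$. For $\theta\in\Theta=\prod_i\Theta^i$, let $J_{r^i}(\theta)$ and $J_{c^i}(\theta)$ be its long-run average reward and cost.

We allow time sharing. A \emph{schedule} is a finitely supported distribution $\nu$ on $\Theta$, and $J_f(\nu)=\E_{\theta\sim\nu}J_f(\theta)$. A schedule that is uniform on a list is executed by cycling through the list, for which each radar needs only its own parameters and a clock.

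\subsubsection{Sum-of-SINRs Maximization} Given regional budgets $u^i$, the first problem is
\begin{equation}
\begin{aligned}
 \max_\nu\ &\textstyle\sum_i J_{r^i}(\nu)\\
 \text{s.t. }&\textstyle\sum_{j\in\mc N_\kappa(i)}J_{c^j}(\nu)\le u^i\quad\forall i.
\end{aligned}\tag{$P^{max}_\kappa$}\label{pmax}
\end{equation}

\subsubsection{Power Minimization with SINR Threshold} Given also a threshold $\gamma_{min}$, the second problem is
\begin{equation}
\begin{aligned}
 \min_\nu\ &\textstyle\sum_i J_{c^i}(\nu)\\
 \text{s.t. }&J_{r^i}(\nu)\ge\gamma_{min}\quad\forall i,\\
 &\textstyle\sum_{j\in\mc N_\kappa(i)}J_{c^j}(\nu)\le u^i\quad\forall i.
\end{aligned}\tag{$P^{min}_\kappa$}\label{pmin}
\end{equation}
The problems in \cite{suttle2025} optimize over a single $\theta$, so our optimal values are at least as good as theirs.

An \emph{$\epsilon$-solution} is a schedule whose objective is at most $\epsilon n$ worse than optimal, which misses each SINR threshold by at most $\epsilon$, and which exceeds each budget $u^i$ by at most $\epsilon|\mc N_\kappa(i)|$. An algorithm \emph{finds} $\epsilon$-solutions if it outputs one with probability at least $9/10$ on every feasible instance. Drawing an action from a policy counts as one operation. Numerical data have polynomial bit length, and we ignore the exponentially small errors of finite-precision sampling.

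\section{Inverse-square attenuation is the threshold} \label{sec:threshold}

In this section, we explain why neighborhoods do not suffice at the inverse-square law and prove that slower decay is intractable. We then construct the relaxation on which the algorithm of Section~\ref{sec:alg} rests.

We use three assumptions. Assumption~\ref{as:gain} bounds the gains from above and leaves them otherwise arbitrary. Assumption~\ref{as:mix} is the ergodicity condition of \cite{suttle2025}. Assumption~\ref{as:net} holds for finite policy classes of bounded size. It also follows from the bounded score condition $\|\nabla_{\theta^i}\log\pi^i_{\theta^i}\|\le L$ of \cite{suttle2025} when $\Theta^i$ is a fixed cube, since moving $\theta^i$ by a distance $t$ multiplies densities by a factor in $[e^{-Lt},e^{Lt}]$.

\begin{assumption}[Spacing and Attenuation] \label{as:gain}
For all $i\ne j$ and all $s$, we have $d_{ij}\ge1$ and $g_{ij}(s)\le\ell(d_{ij})$, where the path loss law $\ell$ is nonincreasing.
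\end{assumption}

\begin{assumption}[Uniform Ergodicity] \label{as:mix}
There are $m_0\ge1$ and $\beta\in(0,1)$ such that, for all $s$ and $t$, $P^t(\cdot|s)$ is within total variation distance $m_0\beta^t$ of the stationary law.
\end{assumption}

\begin{assumption}[Policy Nets] \label{as:net}
For each $\delta\in(0,1)$ and each $i$, one can list a set $\mc X^i\subseteq\Theta^i$ of size at most $q(\delta)$, where $q(\delta)\ge2$, with the following property. For every $\theta^i\in\Theta^i$, some $x^i\in\mc X^i$ satisfies $(1-\delta)\pi^i_{\theta^i}\le\pi^i_{x^i}\le(1+\delta)\pi^i_{\theta^i}$, as measures, in every state.
\end{assumption}

\subsection{The Long-Range Interference Issue}

By comparing volumes, a ball of radius $d\ge1$ contains at most $(3d)^D$ stations. The $k$th nearest neighbor $j$ of radar $i$ therefore has $d_{ij}^{-D}\le3^D/(k+1)$. It follows that, for every $d>0$,
\begin{equation}
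 \sum_{j\ne i}d_{ij}^{-D}\le3^D\ln n,\qquad
 \sum_{j:\,d\le d_{ij}\le2d}d_{ij}^{-D}\le6^D. \label{eq:pack}
\end{equation}
Both bounds are tight up to constants on a grid. Under the law $d^{-D}$, each doubling of distance can thus add as much interference as the nearest neighbors do.

\begin{remark} \label{rem:nonlocal}
Training cannot be confined to neighborhoods. Let $A=\{0,\ldots,k-1\}^2$ and $A'=A+(2k,0)$. Set $g_{ij}=1/(16k^2)\le d_{ij}^{-2}$ for $i\in A'$ and $j\in A$, and set all other gains to zero. Take $h_i=1/40$ on $A$ and $h_i=h\in\{0,1\}$ on $A'$, with slack budgets. Let $\bar a$ be the expected mean power on $A$. The loss per radar in \eqref{pmax} is $(1-\bar a)/80$ if $h=0$, and at least $\frac12(\frac1{17}-\frac1{40})\bar a\ge\bar a/80$ if $h=1$. Nothing observed within distance $k$ of $A$ depends on $h$. A method that trains $A$ from such observations therefore loses at least $1/160$ per radar in one of the two cases.
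\end{remark}

\subsection{Slower Attenuation and Hardness}

Gap-ETH \cite{dinur2016,mr2017} asserts that, for some $c_0,\zeta>0$, no randomized algorithm distinguishes in time $O(2^{c_0N})$ between satisfiable 3-CNF formulas with $N$ clauses and those in which every assignment violates at least $\zeta N$ clauses. For small $\zeta$, this problem is NP-hard \cite{almss1998}. We use the standard reduction \cite{py1991,petrank1994,bot2002} that maps such a formula, in polynomial time, to a bounded-degree graph with $O(N)$ vertices. The graph is 3-colorable in the first case, and in the second every 3-coloring has $\Omega(N)$ monochromatic edges.

\begin{theorem} \label{thm:hard}
For each $D$, there are $\epsilon_0,c>0$ such that the following hold for both \eqref{pmax} and \eqref{pmin} under Assumption~\ref{as:gain}. They hold even with a single state, symmetric gains, and two policies per radar.
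\begin{enumerate}[(i)]
\item If $d^D\ell(d)\to\infty$, then under Gap-ETH no polynomial-time algorithm finds $\epsilon_0$-solutions.
\item If $\ell(d)=d^{-D}$ and $\epsilon\le\epsilon_0$ is fixed, then under Gap-ETH no algorithm finds $\epsilon$-solutions in time $O(n^{c/\epsilon})$.
\item If $\ell(d)=d^{-\alpha}$ with $0<\alpha<D$, then no polynomial-time algorithm finds $\epsilon_0$-solutions unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mc H$ be the Cartesian product of the graph above with a triangle, and from now on let $N$ be its number of vertices. Independent sets of $\mc H$ are proper partial 3-colorings of the original graph. In the first case, $\mc H$ is 3-colorable. In the second, the degree bound implies that its independence number satisfies $\mathrm{ind}(\mc H)\le(\frac13-\zeta_0)N$ for a constant $\zeta_0>0$. We take $\epsilon\le\epsilon_0\le\zeta_0/3$.

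Let $b=\lceil N^{1/D}\rceil$, and give the vertices $v$ distinct offsets $e(v)\in\{0,\ldots,b-1\}^D$. For each vertex $v$ and each site $z\in\{0,\ldots,2^L-1\}^D$, place a radar $(v,z)$ at $bz+e(v)$. Thus $n=N2^{DL}$. Let $k(z,z')$ be the least $k\ge0$ such that $z$ and $z'$ lie in one dyadic cube of side $2^k$. For weights $w_0,\ldots,w_L\ge0$ with sum $w\in[3\epsilon/\zeta_0,1]$, put
\[
 g_{(v,z),(v',z')}=\one\{v\sim v'\}\sum_{k=k(z,z')}^Lw_k2^{-Dk}.
\]
Take $h_i=1$, $c^i=a^i$, singleton neighborhoods, and $u^i=\gamma_{min}=1/3$. The two policies are $a^i=0$ and $a^i=1$.

If $\mc H$ is 3-colorable, activating the three color classes in turn gives every radar reward and cost $1/3$. Every $\epsilon$-solution of either problem then satisfies
\begin{equation}
 \tfrac1n\textstyle\sum_iJ_{r^i}\ge\tfrac13-\epsilon,\qquad
 \tfrac1n\sum_iJ_{c^i}\le\tfrac13+\epsilon. \label{eq:test}
\end{equation}

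For the other case, we first note that every $y\in[0,1]^N$ satisfies
\begin{equation}
 \sum_v\frac{y_v}{1+\sum_{v'\sim v}y_{v'}}\le\mathrm{ind}(\mc H). \label{eq:cw}
\end{equation}
For binary $y$, this is the Caro--Wei bound \cite{alon2016} applied to the subgraph induced by the support. The general case follows by rounding the coordinates independently and applying Jensen's inequality.

Let $y_v^k(z)$ be the mean power of the radars $(v,\cdot)$ in the cube of side $2^k$ containing $z$. The interference at $(v,z)$ is $\sum_kw_k\sum_{v'\sim v}y^k_{v'}(z)$. By convexity,
\[
 r^{(v,z)}\le(1-w)a^{(v,z)}+\sum_k\frac{w_k\,a^{(v,z)}}{1+\sum_{v'\sim v}y^k_{v'}(z)}.
\]
Summing the $k$th term over each cube of side $2^k$ and using \eqref{eq:cw} gives
\[
 \tfrac1n\textstyle\sum_ir^i\le(1-w)\tfrac1n\sum_ia^i+w(\tfrac13-\zeta_0).
\]
A schedule with mean cost at most $\frac13+\epsilon$ thus has mean reward at most $\frac13+\epsilon-w\zeta_0\le\frac13-2\epsilon$. Running the algorithm for its allotted time and testing \eqref{eq:test} therefore separates the two cases, with one-sided error.

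It remains to choose $L$ and the weights so that Assumption~\ref{as:gain} holds. Radars with $k(z,z')=k$ are at distance at most $d_k=\sqrt D\,b2^k$, and $N\le d_k^D\le(2\sqrt D)^DN2^{Dk}$.

\textbf{Parts (i) and (ii).} Suppose that $d^D\ell(d)\ge\Gamma$ for all $d\ge N^{1/D}$. Take $w_k=w/(L+1)$ and $L=\lfloor2(2\sqrt D)^DwN/\Gamma\rfloor$. A pair with $k(z,z')=k$ has gain at most
\[
 \frac{2w}{L+1}2^{-Dk}\le\Gamma d_k^{-D}\le\ell(d_k),
\]
as required, and $n\le N2^{O(wN/\Gamma)}$. In (i), take $w=1$. Any constant $\Gamma$ is admissible for large $N$, so a polynomial running time contradicts Gap-ETH. In (ii), take $\Gamma=1$ and $w=3\epsilon/\zeta_0$. The whole procedure takes time $n^{O(1+c/\epsilon)}=2^{O((\epsilon+c)N)}\mathrm{poly}(N)$, which contradicts Gap-ETH when $\epsilon_0$ and $c$ are small.

\textbf{Part (iii).} Take $w_L=1$, with $L$ the least integer such that $2^{(D-\alpha)L}\ge(\sqrt D\,b)^\alpha$. All gains are at most $2^{-DL}\le d_L^{-\alpha}$, and $n$ is polynomial in $N$.
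\end{proof}

Theorem~\ref{thm:hard} uses the freedom, present in \cite{suttle2025}, to choose the cross-correlation coefficients. Part (i) shows that even $d^{-2}\log\log d$ decays too slowly in the plane. Part (ii) shows that, at the inverse-square law itself, the work per radar cannot be independent of $n$.

\subsection{Critical Attenuation and a Small Relaxation}

From now on, $\ell(d)=Gd^{-D}$ with $G\ge1$, which covers all faster decay as well. The letter $C$ denotes constants that depend only on $G$ and $D$. Fix $\delta\in(0,\frac12]$ and set
\[
 K=\delta^{-1},\quad\lambda=\delta^{-2},\quad\eta=\delta^4,\quad m=\delta^{-6}.
\]
Let $\mc X=\prod_i\mc X^i$, where $|\mc X^i|\le q$, and write $x^B=(x^j)_{j\in B}$. An \emph{attenuated ratio at $i$} is a function on $\mc X$ of the form
\begin{equation}
 F(x)=\frac{h(x^i)}{1+\sum_{j\ne i}f_j(x^j)}, \label{eq:ratio}
\end{equation}
with $0\le h\le1$ and $0\le f_j\le Gd_{ij}^{-D}$. Once the state and the randomness of the policies are fixed, \eqref{eq:sinr} is such a function of the policy parameters. Our relaxation has three components.

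\textbf{The skeleton.} Place the stations in a cube $[0,2^L)^D$ and shift them all by one uniformly random vector from that cube. A \emph{cluster} is a nonempty set consisting of all the radars in some dyadic cube. The clusters form a tree with root $\mc N$ and singleton leaves. Let $Q_{ij}$ be the smallest cluster containing $i$ and $j$, and let $\Delta_{ij}\ge d_{ij}$ be its Euclidean diameter. For $t>0$,
\begin{equation}
 \Pr(\Delta_{ij}>td_{ij})\le2D/t. \label{eq:cut}
\end{equation}
To see this, take the largest $2^k\le td_{ij}/\sqrt D$. The event requires the grid of side $2^k$ to separate $i$ and $j$, which has probability at most $\sqrt D\,d_{ij}/2^k$.

Independently of the shift, give the radars independent \emph{reaches} $\rho_j$ with
\[
 \Pr(\rho_j\ge d)=p(d):=\min\{1,mGd^{-D}\}.
\]
The tree and the reaches together form a \emph{skeleton}. Define the \emph{bags} of radars and clusters by
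\[
 B_i=\{j:d_{ij}\le2\lambda\rho_j\},\qquad B_Q=\textstyle\bigcap_{i\in Q}B_i.
\]
Note that $i\in B_i$ and that $B_Q$ grows as we descend the tree.

\textbf{Beliefs and rounding.} A \emph{belief} of radar $i$ is a distribution $\mu_i$ on $\mc X$. A family $\mu=(\mu_i)_{i\in\mc N}$ is \emph{consistent} if, for all $i\ne j$,
\begin{equation}
 \mu_i\text{ and }\mu_j\text{ have equal marginals on }B_{Q_{ij}}\cup\{j\}. \label{eq:cons}
\end{equation}
All radars in a cluster $Q$ then have the same marginal $\mu_Q$ on $B_Q$. The procedure \texttt{ROUND} descends the tree from the root. At each cluster $Q$, it uses fresh randomness to draw an assignment $z_Q$ of $B_Q$ from $\mu_Q$, conditioned on extending the assignment of the parent. It returns $\hat x\in\mc X$, where $\hat x^i$ is coordinate $i$ of $z_{\{i\}}$.

\textbf{The certificate.} Fix an attenuated ratio $F$ at $i$. Renumber the radars so that $i=n$ and $Q_{i1}\supseteq\cdots\supseteq Q_{i,n-1}$. Sums over $j$ now run from $1$ to $n-1$. Define
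\begin{align*}
 Y_j&=f_j(x^j)\,\one\{\rho_j\ge d_{ij}\}/p(d_{ij}),\\
 \chi(d)&=\one\Big\{\textstyle\sum_{k:\,d_{ik}>d}Y_k\le K\Big\},\qquad\chi_j=\chi(\Delta_{ij}),\\
 \iota_j&=\one\{\Delta_{ij}\le\lambda d_{ij}\},\qquad Z_j=\iota_j\chi_jY_j.
\end{align*}
The sum $\hat I=\sum_jY_j$ estimates the interference. The indicator $\chi_j$ stops the accounting once the estimate is so large that little reward remains, and $\iota_j$ excludes pairs that the tree separates too early. For fixed $x$, writing $f_j=f_j(x^j)$, we have
\begin{equation}
 \E Y_j=f_j,\qquad\operatorname{Var}Y_j\le f_j/m,\qquad0\le Y_j\le G, \label{eq:Y}
\end{equation}
because either $p(d_{ij})=1$ or $f_j/p(d_{ij})\le1/m$.

For a fixed skeleton, all these quantities depend on $x$ only through $z=x^{B_i}$. More precisely,
\begin{equation}
 \chi_j\text{ and }Z_j\text{ depend on }x\text{ only through }x^{B_{Q_{ij}}}. \label{eq:adapt}
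\end{equation}
Indeed, they involve $x^k$ only if $\rho_k\ge d_{ik}\ge\Delta_{ij}/\lambda$. In that case, every $i'\in Q_{ij}$ has $d_{i'k}\le d_{ik}+\Delta_{ij}\le2\lambda\rho_k$.

An optimizer could make $\hat I$ small by silencing only the sampled radars. To prevent this, we let the true interference fill a buffer of size $\eta$, let the estimate drain it, and charge for the overflow. For $f\in\mathbb R_+^{n-1}$, let $\Omega(z,f)$ be the minimum of $\sum_jO_j$ subject to $W_0=0$ and, for all $j$,
\begin{equation}
\begin{gathered}
 0\le W_j\le\eta,\qquad O_j\ge0,\qquad W_{j-1}-W_j\le Z_j,\\
 \chi_jf_j\le Z_j+W_j-W_{j-1}+O_j.
\end{gathered}\label{eq:buffer}
\end{equation}
Let $\bar f_j(z)=\E_{\mu_i}[f_j(x^j)\,|\,x^{B_i}=z]$. The \emph{certificate} of $F$ is
\[
 V_F(\mu_i)=\E_{\mu_i}\Big[\frac{h(x^i)}{1+\hat I}-\sqrt\eta\sum_jZ_j-\Omega\big(z,\bar f(z)\big)\Big].
\]
We write $V_F(x)$ for its value at the point mass on $x$.

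Consistency, rounding, and the certificate involve only the numbers $y_i(z)=\mu_i(x^{B_i}=z)$ and $y_{ij}(z,v)=\mu_i(x^{B_i}=z,\,x^j=v)$, $j\notin B_i$. Any nonnegative arrays with $\sum_zy_i(z)=1$ and $\sum_vy_{ij}(z,v)=y_i(z)$ arise from a belief, namely the one under which the coordinates outside $B_i$ are independent given $z$. Condition \eqref{eq:cons} is linear in these arrays. After multiplication by $y_i(z)$, so is \eqref{eq:buffer}, with new variables $y_i(z)W_j$ and $y_i(z)O_j$. Hence $V_F$ is concave and has a linear programming representation of size polynomial in $nq^{|B_i|}$.

The next result shows that this relaxation is small, that it nearly preserves the value of every joint policy, and that rounding delivers the certified value to every radar.

\begin{theorem} \label{thm:relax}
For every radar $i$ and every attenuated ratio $F$ at $i$, the following hold.
\begin{enumerate}[(i)]
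\item With probability at least $1-n^{-m}$, all bags have size at most $C\delta^{-6-2D}\ln n$.
\item For every $x\in\mc X$, we have $-2Gn\le V_F(x)\le1$, and the expectation over the skeleton satisfies
\[ \E V_F(x)\ge F(x)-C\delta. \]
\item For every skeleton and every consistent family $\mu$, the output of \texttt{ROUND} satisfies
\[ \E F(\hat x)\ge V_F(\mu_i)-2\delta. \]
Moreover, $\hat x^i$ has the law of $x^i$ under $\mu_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).} The size $|B_i|$ is a sum of independent indicators. By \eqref{eq:pack}, its mean is at most $\bar B=1+mG(6\lambda)^D\ln n$. The Chernoff bound gives $\Pr(|B_i|\ge6\bar B)\le2^{-6\bar B}\le n^{-2m}$. Now take a union bound over the radars.

\textbf{Part (ii).} The choice $W=0$ shows that $\Omega\le\sum_jf_j\le Gn$. Since also $\sum_jZ_j\le Gn$, the stated range follows. By \eqref{eq:Y} and Jensen's inequality, $\E[h(x^i)/(1+\hat I)]\ge F(x)$. It remains to bound the two penalties.

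We first bound the interference that is counted before the accounting stops. The function $\chi$ is nondecreasing and right-continuous. Let $d^*$ be the least $d\ge0$ with $\chi(d)=1$. For $t\ge1$, the second bound in \eqref{eq:pack} gives
\[
 \sum_jf_j\chi(td_{ij})\le\sum_{j:\,d_{ij}>d^*}f_j+6^DG(1+\log_2t).
\]
Temporarily list the radars by decreasing distance from $i$, and let $E_j$ be the event that the $Y_k$ listed before $j$ sum to at most $K$. This event is independent of $Y_j$ and holds whenever $d_{ij}>d^*$. The sum on the right therefore has expectation at most
\[
 \E\sum_jf_j\one_{E_j}=\E\sum_jY_j\one_{E_j}\le K+G.
\]
Hence $\E\sum_jf_j\chi(td_{ij})\le C(K+\log_2t)$.

The tree is independent of the function $\chi$. Splitting the values of $\Delta_{ij}/d_{ij}$ into dyadic intervals and using \eqref{eq:cut}, we obtain, for $t\ge1/2$,
\begin{align}
 &\E\sum_j\chi_jf_j\one\{\Delta_{ij}>td_{ij}\}\nonumber\\
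 &\qquad\le\sum_{k\ge0}\frac{2D}{2^kt}\,\E\sum_jf_j\chi(2^{k+1}td_{ij})\nonumber\\
 &\qquad\le C\,\frac{K+\log_2(2t)}{t}.\nonumber
\end{align}
Taking $t=1/2$ and $t=\lambda$ yields
\begin{equation}
 \E\sum_j\chi_jf_j\le CK,\quad\ \E\sum_j(1-\iota_j)\chi_jf_j\le C\delta. \label{eq:mass}
\end{equation}

Now condition on the tree and return to the order it defines. A radar $k$ with $d_{ik}>\Delta_{ij}$ lies outside $Q_{ij}$, so $k<j$. Thus $\chi_j$ is determined by $\rho_1,\ldots,\rho_{j-1}$. By \eqref{eq:Y}, the variables $\xi_j=\iota_j\chi_j(f_j-Y_j)$ are martingale differences with $\E\xi_j^2\le\E\chi_jf_j/m$. In particular, averaging over the tree,
\begin{equation}
 \E\sum_jZ_j=\E\sum_j\iota_j\chi_jf_j\le CK. \label{eq:Zsum}
\end{equation}

Let $W_j$ be the projection of $W_{j-1}+\xi_j$ onto $[0,\eta]$, and set
\[
 O_j'=(W_{j-1}+\xi_j-\eta)_+,\quad O_j=O_j'+(1-\iota_j)\chi_jf_j.
\]
These satisfy \eqref{eq:buffer}, since $W_{j-1}-W_j\le(-\xi_j)_+\le Z_j$ and $\chi_jf_j-Z_j=\xi_j+(1-\iota_j)\chi_jf_j$. They also satisfy
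\[
 W_j^2+2\eta O_j'\le(W_{j-1}+\xi_j)^2.
\]
Take expectations and sum over $j$. The cross terms vanish, leaving $2\eta\,\E\sum_jO_j'\le\E\sum_j\xi_j^2\le CK/m$. Together with \eqref{eq:mass} and \eqref{eq:Zsum}, this bounds the expected penalties by
\[
 C\Big(\sqrt\eta\,K+\frac{K}{m\eta}+\delta\Big)=3C\delta.
\]

\textbf{Part (iii).} Here the skeleton is fixed, and all randomness comes from \texttt{ROUND}. By the chain rule, $z=z_{\{i\}}$ has the law of $x^{B_i}$ under $\mu_i$. This proves the last assertion.

Let $\mc F_j$ be generated by $z_{Q_{ij}}$, which is the restriction of $z$ to $B_{Q_{ij}}$, and let $\mc F_0$ be trivial. These $\sigma$-fields increase with $j$. By \eqref{eq:adapt}, $\chi_j$ and $Z_j$ are $\mc F_j$-measurable.

Below $Q_{ij}$, the paths to $i$ and $j$ use independent randomness. Given $z$, the law of $\hat x^j$ is therefore that of $x^j$ under $\mu_j$, conditioned on $x^{B_{Q_{ij}}}=z_{Q_{ij}}$. By \eqref{eq:cons}, we may replace $\mu_j$ by $\mu_i$ in this statement. Consequently,
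\[
 A:=\E\Big[\sum_jf_j(\hat x^j)\,\Big|\,z\Big]=\sum_j\E[\bar f_j(z)\,|\,\mc F_j].
\]
Write $h=h(\hat x^i)$. Jensen's inequality gives $\E F(\hat x)\ge\E[h/(1+A)]$.

Put $\Xi=\sum_j\E[\chi_j\bar f_j-Z_j\,|\,\mc F_j]$. If $\hat I\le K$, then all $\chi_j$ equal one and $A-\hat I\le\Xi$. If $\hat I>K$, then $h/(1+\hat I)\le1/K$. In both cases,
\begin{equation}
 \frac{h}{1+A}\ge\frac{h}{1+\hat I}-\frac1K-\Xi_+. \label{eq:compare}
\end{equation}

For each $z$, choose $(W,O)$ attaining $\Omega(z,\bar f(z))$. These variables need not be adapted, so we introduce
\[
 \bar W_j=\E[W_j\,|\,\mc F_j],\qquad\widetilde W_j=\E[W_{j-1}\,|\,\mc F_j].
\]
Conditioning the last constraint in \eqref{eq:buffer} on $\mc F_j$ and summing gives
\begin{equation}
 \Xi\le\sum_j\E[O_j\,|\,\mc F_j]+\bar W_{n-1}-\mc M, \label{eq:Xi}
\end{equation}
where $\mc M=\sum_j(\widetilde W_j-\bar W_{j-1})$.

Since $\E[\widetilde W_j\,|\,\mc F_{j-1}]=\bar W_{j-1}$, the terms of $\mc M$ are martingale differences. The other constraints in \eqref{eq:buffer} give $\widetilde W_j-\bar W_j\le Z_j$ and $0\le\widetilde W_j+\bar W_j\le2\eta$. Therefore
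\begin{align*}
 \E\mc M^2&=\sum_j\E\big[\widetilde W_j^2-\bar W_{j-1}^2\big]\\
 &=\E\bar W_{n-1}^2+\sum_j\E\big[\widetilde W_j^2-\bar W_j^2\big]\\
 &\le\eta^2+2\eta\,\E\sum_jZ_j.
\end{align*}
Using $\sqrt{2t}\le t+\frac12$, we get $\E|\mc M|\le\eta+\sqrt\eta\,(\frac12+\E\sum_jZ_j)$. By \eqref{eq:Xi},
\[
 \E\Xi_+\le\E\Omega+\sqrt\eta\,\E\sum_jZ_j+2\eta+\tfrac12\sqrt\eta.
\]
Substituting into \eqref{eq:compare} gives $\E F(\hat x)\ge V_F(\mu_i)-(\delta+2\delta^4+\delta^2/2)$, and the term in parentheses is at most $2\delta$.
\end{proof}

Neither error in Theorem~\ref{thm:relax} depends on $n$. The estimate at a single scale can be poor, but the buffer bounds the variance of the accumulated error, however many scales there are. The divergent sum in \eqref{eq:pack} enters only through the size of the bags, where a factor $\ln n$ costs polynomial time.

\section{Algorithms} \label{sec:alg}

We now turn Theorem~\ref{thm:relax} into a learning algorithm. We build a linear program for each problem from sampled states, and then prove one guarantee for both.

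Take the nets $\mc X^i$ of Assumption~\ref{as:net}, with $q=q(\delta)$. A \emph{scenario} $\omega$ consists of a state $s$ together with independent simulated draws $a^j(v)\sim\pi^j_v(\cdot\,|\,s^{\mc N_\kappa(j)})$, one for every $j$ and every $v\in\mc X^j$. It defines
\[
 F_{i,\omega}(x)=r^i\big(s,(a^j(x^j))_j\big),\quad c_{i,\omega}(x)=c^i\big(s,a^i(x^i)\big).
\]
Both are attenuated ratios at $i$, the second with all $f_j=0$. When $s$ is stationary, their means are $J_{r^i}(x)$ and $J_{c^i}(x)$.

Given scenarios $\omega_1,\ldots,\omega_T$ and $M$ skeletons, the variables of our programs are consistent families $\mu^1,\ldots,\mu^M$, one per skeleton. With $V^k$ denoting the certificate for skeleton $k$, define
\begin{align*}
 \widehat J_{r^i}&=\frac1{MT}\sum_{k,t}V^k_{F_{i,\omega_t}}(\mu_i^k),\\
 \widehat J_{c^i}&=\frac1{MT}\sum_{k,t}\E_{\mu^k_i}\,c_{i,\omega_t}(x).
\end{align*}

\subsection{Sum-of-SINRs Maximization}

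For \eqref{pmax}, we maximize $\sum_i\widehat J_{r^i}$ subject to
\begin{equation}
 \sum_{j\in\mc N_\kappa(i)}\big(\widehat J_{c^j}-\epsilon/3\big)\le u^i\quad\forall i. \label{eq:lp1}
\end{equation}

\subsection{Power Minimization with SINR Threshold}

For \eqref{pmin}, we minimize $\sum_i\widehat J_{c^i}$ subject to \eqref{eq:lp1} and
\begin{equation}
 \widehat J_{r^i}+\epsilon/3\ge\gamma_{min}\quad\forall i. \label{eq:lp2}
\end{equation}
The certificates are only maximized or bounded below, so both problems are linear programs.

\subsection{Global Optimality}

Algorithm~\ref{alg} uses the following parameters, for a sufficiently large constant $C_1=C_1(G,D)$:
\begin{gather*}
 \delta=\epsilon/C_1,\qquad T=\lceil C_1\delta^{-4}\ln q\ln n\rceil,\\
 M=\lceil900G^2n^3\delta^{-2}\rceil,\qquad S=\lceil C_1\delta^{-2}\ln n\rceil,\\
 \tau=\lceil\ln(100m_0T)/(1-\beta)\rceil.
\end{gather*}

\begin{algorithm}[t]
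\caption{Multiscale Policy Search}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\epsilon$, problem \eqref{pmax} or \eqref{pmin}
\STATE record $s_\tau,s_{2\tau},\ldots,s_{T\tau}$ and extend each to a scenario
\STATE draw $M$ independent skeletons; stop if a bag exceeds the bound of Theorem~\ref{thm:relax}(i)
\STATE solve the corresponding linear program for $\mu^1,\ldots,\mu^M$
\FOR{$l=1,\ldots,S$}
\STATE draw $k$ uniformly from $\{1,\ldots,M\}$
\STATE $\hat x_l\gets\texttt{ROUND}(\mu^k)$ on skeleton $k$
\ENDFOR
\RETURN the uniform schedule $\hat\nu$ on $\hat x_1,\ldots,\hat x_S$
\end{algorithmic}
\end{algorithm}

\begin{theorem} \label{thm:main}
Let Assumptions~\ref{as:gain}--\ref{as:net} hold with $\ell(d)=Gd^{-D}$, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg} finds $\epsilon$-solutions of \eqref{pmax} and \eqref{pmin}. It uses $T=O(\epsilon^{-4}\log q\log n)$ states from one trajectory of length $T\tau$, performs
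\[
 n^{O(\epsilon^{-6-2D}\log q)}
\]
operations, and returns a schedule of $O(\epsilon^{-2}\log n)$ joint policies. Here $q=q(\epsilon/C_1)$, and the implied constants depend only on $G$ and $D$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:relax}(i), line 3 stops with probability at most $Mn^{-m}\le0.01$. Otherwise, the program has size polynomial in $MTn\,q^{C\delta^{-6-2D}\ln n}$, which gives the running time. We prove correctness in four steps.

\textbf{Step 1: passing to the nets.} Fix $\theta\in\Theta$, the corresponding $x\in\mc X$, and a state $s$. Couple $a^j\sim\pi^j_{\theta^j}$ and $\tilde a^j\sim\pi^j_{x^j}$ maximally, independently over $j$. Then
\[
 \E|a^j-\tilde a^j|\le\int a\,|\pi^j_{\theta^j}-\pi^j_{x^j}|(da)\le\delta\,\E a^j.
\]
Let $I=\sum_{j\ne i}g_{ij}a^j$ and $I_{-j}=I-g_{ij}a^j$. The variable $I_{-j}$ is independent of $(a^j,\tilde a^j)$, and $1+I\le(1+G)(1+I_{-j})$. Therefore
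\begin{align*}
 \E|r^i(s,a)-r^i(s,\tilde a)|&\le\delta+\sum_{j\ne i}\E\frac{g_{ij}|a^j-\tilde a^j|}{1+I_{-j}}\\
 &\le\delta+\delta(1+G)\,\E\frac I{1+I}.
\end{align*}
Replacing $\theta$ by $x$ thus changes each $J_{r^i}$ by at most $(2+G)\delta$. It changes each $J_{c^i}$ by at most $\delta$.

\textbf{Step 2: uniform convergence.} By Assumption~\ref{as:mix}, the recorded states can be coupled to agree with independent stationary states, except with probability $Tm_0\beta^\tau\le0.01$. We therefore treat the scenarios as independent. Let
\[
 U_i=\max_{x\in\mc X}\Big|\frac1T\sum_tF_{i,\omega_t}(x)-J_{r^i}(x)\Big|.
\]

For this step only, draw auxiliary reaches with $m$ replaced by $\delta^{-2}$. Let $\widetilde F_{i,\omega}$ be $F_{i,\omega}$ with its interference $I$ replaced by the resulting estimate $\hat I$. By \eqref{eq:Y}, for all $\omega$ and $x$,
\[
 \E_\rho|\widetilde F_{i,\omega}(x)-F_{i,\omega}(x)|\le\frac{\E_\rho|\hat I-I|}{1+I}\le\frac{\delta\sqrt I}{1+I}\le\frac\delta2.
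\]

For fixed reaches, $\widetilde F_{i,\omega}(x)$ depends only on $x^i$ and on those $x^j$ with $\rho_j\ge d_{ij}$. Let $N_i$ be the number of these coordinates. By \eqref{eq:pack}, $\E N_i\le C\delta^{-2}\ln n$. As $x$ varies, we obtain at most $q^{N_i}$ functions of $\omega$, all with values in $[0,1]$. Moving $\E_\rho$ outside the maximum and applying Hoeffding's maximal inequality \cite{blm2013} gives
\[
 \E U_i\le\delta+\E_\rho\sqrt{\frac{\ln(2q^{N_i})}{2T}}\le2\delta.
\]
By the bounded differences inequality, $\Pr(U_i>3\delta)\le e^{-2T\delta^2}\le1/(200n)$. The same argument applies to the costs. With probability at least $0.99$, all empirical rewards and costs of all $x\in\mc X$ are thus within $3\delta$ of their true values.

\textbf{Step 3: the program has a good solution.} Fix a feasible schedule $\nu^*$ whose objective is within $\epsilon n/3$ of optimal, and let $\nu$ be its image on $\mc X$ under Step 1. Set $\mu_i^k=\nu$ for all $i$ and $k$. These families are consistent.

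Given the scenarios, $\widehat J_{r^i}$ is an average of $M$ independent variables with values in $[-2Gn,1]$. By concavity and Theorem~\ref{thm:relax}(ii), its mean is at least the empirical reward of $\nu$ minus $C\delta$. By Chebyshev's inequality, it is within $\delta$ of its mean, except with probability $9G^2n^2/(M\delta^2)\le1/(100n)$. Also, $\widehat J_{c^i}$ equals the empirical cost of $\nu$. By Steps 1 and 2, outside a further event of probability $0.01$, every $i$ satisfies
\[
 \widehat J_{r^i}\ge J_{r^i}(\nu^*)-C\delta,\qquad\widehat J_{c^i}\le J_{c^i}(\nu^*)+C\delta.
\]
Since $C\delta\le\epsilon/3$, the program is feasible. Its value is at most $2\epsilon n/3$ worse than the true optimum.

\textbf{Step 4: rounding.} Now let $\widehat J$ refer to the solution found in line 4. By Theorem~\ref{thm:relax}(iii), each $\hat x_l$ gives radar $i$ an expected empirical reward of at least $\widehat J_{r^i}-2\delta$ and an expected empirical cost of exactly $\widehat J_{c^i}$. By Hoeffding's inequality, all $2n$ averages over $l$ are within $\delta$ of their means, with probability at least $0.99$. Step 2 then gives, for every $i$,
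\[
 J_{r^i}(\hat\nu)\ge\widehat J_{r^i}-6\delta,\qquad J_{c^i}(\hat\nu)\le\widehat J_{c^i}+4\delta.
\]
Since $6\delta\le\epsilon/3$, Step 3 and the constraints \eqref{eq:lp1}--\eqref{eq:lp2} show that $\hat\nu$ is an $\epsilon$-solution. The failure probabilities sum to less than $1/10$.
\end{proof}

Taking $D=2$ covers the radar range equations. The constant $G$ is arbitrary, so nearby radars may interfere strongly, and neither $|\mc S|$ nor $\kappa$ appears in the bounds except through the policy class and the mixing time. For power laws $d^{-\alpha}$, Theorems~\ref{thm:hard} and~\ref{thm:main} show that polynomial time at every fixed accuracy is possible exactly when $\alpha\ge D$, unless $\mathrm{NP}=\mathrm{RP}$.

\begin{remark}
The proofs also apply to a reward $\psi(r^i)$, where $\psi$ is nondecreasing and 1-Lipschitz, $\psi(0)=0$, and $\psi(h/(1+I))$ is convex in $I$ for each $h$. Convexity gives the two uses of Jensen's inequality in Theorem~\ref{thm:relax}, and the other estimates pass through $\psi$. After normalization, this covers the rate $\log(1+\mathrm{SINR})$ and the Swerling~I detection probability $P_{fa}^{1/(1+\mathrm{SINR})}$.
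\end{remark}

Joint motion planning and power allocation is named as a future direction in \cite{suttle2025}. We can treat motion near fixed stations. Give each radar a private state, such as its position, beam, waveform, or battery level. This state evolves as a function of its previous value, the radar's own action, $s_t$, and independent noise. Each radar chooses among $q\ge2$ controllers that read its private state and $s_t^{\mc N_\kappa(i)}$. Let $h_i$ and $c^i$ also depend on the private state of $i$, and let $g_{ij}\le Gd_{ij}^{-D}$ also depend on those of $i$ and $j$. Rewards and costs are averaged over episodes of length $H$, and a schedule advances once per episode.

\begin{corollary} \label{cor:mobile}
Given a simulator for this model, $\epsilon$-solutions of both problems can be found in time $H\,n^{\mathrm{poly}(q/\epsilon)}$.
\end{corollary}

\begin{proof}
Let a scenario consist of an episode of $s_t$, an independent run of every controller of every radar along that episode, and a uniformly random time. The reward of radar $i$ at that time has the form
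\[
 \sum_{v\in\mc X^i}\frac{\one\{x^i=v\}\,h(v)}{1+\sum_{j\ne i}f_j(v,x^j)},
\]
which is a sum of $q$ attenuated ratios. Use the sum of their certificates, take $\delta=\epsilon/(C_1q)$, and multiply $M$ and $S$ by $q$. Step 1 is not needed. Steps 2--4 apply to each summand, with union bounds over $(q+1)n$ functions, and the errors add to $O(q\delta)$.
\end{proof}

\section{Conclusion}

We have shown that the attenuation in the radar range equations suffices to learn globally near-optimal constrained policies for planar networks in polynomial time, and that under Gap-ETH no asymptotically slower attenuation does. The guarantee is additive and is relative to the best time sharing of the given local policies. The algorithm locates the boundary of tractability but is not practical as it stands: for two policies per radar in the plane, the exponent of $n$ lies between orders $\epsilon^{-1}$ and $\epsilon^{-10}$. Open directions include closing this gap, learning from SINR measurements without observing the gains, and allowing interference to affect the state transitions.

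\begin{thebibliography}{99}

\bibitem{qu2020} G. Qu, Y. Lin, A. Wierman, and N. Li, ``Scalable multi-agent reinforcement learning for networked systems with average reward,'' in \emph{NeurIPS}, 2020.

\bibitem{qu2022} G. Qu, A. Wierman, and N. Li, ``Scalable reinforcement learning for multiagent networked systems,'' \emph{Operations Research}, vol. 70, 2022.

\bibitem{ying2023} D. Ying, Y. Zhang, Y. Ding, A. Koppel, and J. Lavaei, ``Scalable primal-dual actor-critic method for safe multi-agent RL with general utilities,'' in \emph{NeurIPS}, 2023.

\bibitem{wang2026} D. Wang, P. Dai, W. Yu, and W. Ren, ``Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces,'' arXiv:2607.18554, 2026.

\bibitem{zhang2026} Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, ``Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies,'' arXiv:2611.04072, 2026.

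\bibitem{zhang2023} Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, ``Global convergence of localized policy iteration in networked multi-agent reinforcement learning,'' arXiv:2211.17116, 2022.

\bibitem{suttle2025} W. A. Suttle, V. K. Sharma, and B. M. Sadler, ``Signal attenuation enables scalable decentralized multi-agent reinforcement learning over networks,'' arXiv:2505.11461, 2025.

\bibitem{luo2008} Z.-Q. Luo and S. Zhang, ``Dynamic spectrum management: Complexity and duality,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 2, 2008.

\bibitem{kesselheim2011} T. Kesselheim, ``A constant-factor approximation for wireless capacity maximization with power control in the SINR model,'' in \emph{SODA}, 2011.

\bibitem{hochbaum1985} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, 1985.

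\bibitem{arora1998} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{akk1999} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.

\bibitem{brs2011} B. Barak, P. Raghavendra, and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{FOCS}, 2011.

\bibitem{jkr2019} V. Jain, F. Koehler, and A. Risteski, ``Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective,'' arXiv:1808.07226, 2018.

\bibitem{rwz2021} M. Romero, M. Wrochna, and S. \v{Z}ivn\'y, ``Treewidth-pliability and PTAS for Max-CSPs,'' in \emph{SODA}, 2021.

\bibitem{vk2006} W. Fernandez de la Vega and M. Karpinski, ``Approximation complexity of nondense instances of MAX-CUT,'' \emph{Electronic Colloquium on Computational Complexity}, 2006.

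\bibitem{sherali1990} H. D. Sherali and W. P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Math.}, vol. 3, 1990.

\bibitem{kleinberg2000} J. Kleinberg, ``The small-world phenomenon: An algorithmic perspective,'' in \emph{STOC}, 2000.

\bibitem{dinur2016} I. Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.

\bibitem{mr2017} P. Manurangsi and P. Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{ICALP}, 2017.

\bibitem{almss1998} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{py1991} C. H. Papadimitriou and M. Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.

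\bibitem{petrank1994} E. Petrank, ``The hardness of approximation: Gap location,'' \emph{Computational Complexity}, vol. 4, 1994.

\bibitem{bot2002} A. Bogdanov, K. Obata, and L. Trevisan, ``A lower bound for testing 3-colorability in bounded-degree graphs,'' in \emph{FOCS}, 2002.

\bibitem{alon2016} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\bibitem{blm2013} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
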